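# The Cost of Precision for the Anisotropic Total Variation Posterior Mean with Poisson or Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior mean of the Total Variation model (TV-LSE) restores images without staircasing, but its Monte Carlo evaluation converges slowly. Iterated conditional expectations (TV-ICE) converge linearly, but only deliver a substitute for it. We show that such a compromise is unavoidable in the worst case, unless P = NP. For anisotropic TV on a rectangle and Poisson noise, computing $m$ binary digits of the posterior mean is NP-hard. This holds even if no pixel receives more than five photons and the regularization parameter, which is part of the input, stays in an arbitrarily short fixed interval. Under the Exponential Time Hypothesis, the cost cannot be $2^{o(\sqrt m)}$ times a polynomial in the input size. The square root is sharp: for bounded counts and a bounded parameter, we give a deterministic algorithm with cost $2^{O(\sqrt m\log m)}$ per pixel, whatever the image size. With Gaussian noise of unit variance, the problem is #P-hard for every fixed positive rational parameter.

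**Keywords:** total variation; posterior mean; Poisson noise; convergence rate; computational complexity; partition function; analytic continuation.

## 1 Introduction

The total variation (TV) model of Rudin, Osher and Fatemi [1] selects the mode of a log-concave posterior distribution. For anisotropic TV, this maximum a posteriori estimate is easy to compute: network flow methods give $m$ correct digits in time polynomial in $m$ and in the number of pixels [2]. However, it contains artificial flat zones. Louchet and Moisan [3] showed that these disappear when the mode is replaced with the mean, an estimate called TV-LSE.

The drawback of TV-LSE is its cost, since a Monte Carlo average needs about $4^m$ samples to produce $m$ digits. This led to TV-ICE, introduced in [4] for Gaussian noise and extended to Poisson noise by Abergel, Louchet, Moisan and Zeng [5]. It iterates one-pixel conditional means and converges linearly. Expectation propagation [6] is another deterministic substitute. Both methods gain speed by changing the estimate. It is natural to ask whether some better iteration converges linearly to the posterior mean itself and, if not, what the best possible rate is.

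Earlier results do not settle this. Computing the centroid of a polytope is #P-hard [7], and so is computing the mean magnetization of an Ising model [8], but these reductions are free to choose the polytope or the graph. In denoising, the graph is a full rectangle and all edges carry the same convex interaction, so the instance must be encoded in the noisy image. On the algorithmic side, the deterministic integration methods of [9, 10] require weak interactions, which here means small regularization. Tu [11] recently computed $m$ digits of the zero-field Ising pressure on $\mathbb Z^d$ at high temperature in time $2^{O(m^{1-1/d})}$.

We show here that, for bounded photon counts, the cost of $m$ digits of Poisson TV-LSE is $2^{m^{1/2+o(1)}}$, the lower bound being conditional on the Exponential Time Hypothesis. In terms of the work $T$ spent per pixel, the best worst-case error is thus
$$\exp\big(-(\log T)^{2+o(1)}\big).$$
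This is smaller than any power of $1/T$, but far from linear convergence. The lower bound uses a feature of Poisson noise already visible in the explicit recursion of [5], whose integrals have rates such as $1\pm4\lambda$, where $\lambda$ is the regularization parameter. For the whole image, the partition function is rational in $\lambda$. It has an isolated singularity at $\lambda=-1/3$, whose order can encode an NP-hard packing problem.

Section 2 proves the lower bound. Section 3 shows that TV-LSE is analytic in $\lambda$ uniformly in the image size, with no smallness condition on $\lambda$, and deduces the upper bound. Section 4 proves hardness for Gaussian noise by a different argument, and Section 5 discusses the scope of the results.

## 2 The Poisson TV-LSE model

### 2.1 Definition

Let $\Omega\subset\mathbb Z^2$ be a rectangle with $n$ pixels. We write $x\sim y$ for 4-neighbors in $\Omega$ and set $\mathrm{TV}(u)=\sum_{x\sim y}|u(x)-u(y)|$, each edge being counted once. Given photon counts $v:\Omega\to\mathbb N$, let $|u|=\sum_xu(x)$, $u^v=\prod_xu(x)^{v(x)}$ and $N=n+|v|$. The posterior density of [5] is
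$$\pi(u)=\frac{u^ve^{-|u|-\lambda\mathrm{TV}(u)}}{Z(\lambda)},\qquad Z(\lambda)=\int_{\mathbb R_+^\Omega}u^ve^{-|u|-\lambda\mathrm{TV}(u)}\,du,\tag{1}$$
and the TV-LSE image is $\hat u_\lambda=\mathbb E_\pi[u]$.

**Definition 1.** *Fix an integer $V$ and a compact interval $J\subset\mathbb R_+$. An instance of $\mathrm{LSE}(V,J)$ consists of an image $v:\Omega\to\{0,\dots,V\}$, a rational $\lambda\in J$ of bit length $b$, and an integer $m\ge2$ written in unary. The task is to compute $\hat u_\lambda$ within $2^{-m}$ at every pixel.*

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the fixed parameters of the problem.

Multiplying the exponent in (1) by $s>0$ multiplies $Z$ by $s^{-N}$. Differentiating at $s=1$ gives $\mathbb E_\pi[|u|+\lambda\mathrm{TV}(u)]=N$, that is,
$$\frac{Z'(\lambda)}{Z(\lambda)}=\frac{|\hat u_\lambda|-N}{\lambda}.\tag{2}$$

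### 2.2 Explicit form of the partition function

Two sets of pixels are *separated* if they are disjoint and no edge joins them. A *tree* on a connected set $S$ is defined recursively: remove one pixel, choose a tree on each remaining connected component, and collect $S$ with all the members of these trees. A tree on $\Omega$ has $n$ members, and any two of them are nested or separated. These are the component trees of mathematical morphology, or the maximal nested sets of [12].

We put $p(S)=\mathrm{TV}(\mathbb 1_S)/|S|$ and $v(S)=\sum_{x\in S}v(x)$.

**Proposition 1.** *One has*
$$Z(\lambda)=\sum_{T,k}a_{T,k}\prod_{S\in T}\big(1+\lambda p(S)\big)^{-(k_S+1)},\tag{3}$$
*where $T$ ranges over the trees on $\Omega$, and $k\in\mathbb N^T$ satisfies $k_S\le v(S)$ and $\sum_S(k_S+1)=N$. The $a_{T,k}$ are nonnegative, do not depend on $\lambda$, and add up to $Z(0)=\prod_xv(x)!$.*

*Proof.* For almost every $u$, always removing the darkest pixel defines a tree $T$. Its members are the connected components of the upper level sets of $u$. Up to a null set, the images with tree $T$ are the $u=\sum_{S\in T}t_S\mathbb 1_S$ with all $t_S>0$. The map $t\mapsto u$ is triangular with unit diagonal. Since members are nested or separated, their indicators never jump in opposite directions across an edge, so $\mathrm{TV}(u)=\sum_St_S\mathrm{TV}(\mathbb 1_S)$. Hence
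$$Z(\lambda)=\sum_T\int_{\mathbb R_+^T}\prod_x\Big(\sum_{S\ni x}t_S\Big)^{v(x)}e^{-\sum_St_S|S|(1+\lambda p(S))}\,dt.\tag{4}$$
Expanding the product into monomials $\prod_St_S^{k_S}$ and integrating gives (3). ∎

Suppose that both sides of $\Omega$ have at least three pixels. Call a pixel *interior*, *side* or *corner* if it has 4, 3 or 2 neighbors. A connected set $S$ contains at least $|S|-1$ edges, so $\mathrm{TV}(\mathbb 1_S)\le2|S|+2$. This leaves three cases:

- $p(S)=4$ if $S$ is a single interior pixel;
- $p(S)=3$ if $S$ is a single side pixel or a *domino*, that is, two adjacent interior pixels;
- $p(S)\le8/3$ otherwise.

The sets with $p(S)=3$ are called *pieces*. A *packing* $P$ is a family of pairwise separated pieces, and its *weight* is $\sum_{S\in P}(v(S)+1)$. It is *dominating* if every interior pixel belongs to, or is adjacent to, one of its pieces.

### 2.3 No linear convergence for Poisson TV-LSE

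We use the Exponential Time Hypothesis (ETH) through the following consequence [13]: 3-SAT formulas with $M$ clauses cannot be decided in deterministic time $2^{o(M)}$.

**Theorem 1.** *Let $V\ge5$ and let $J$ have nonempty interior.*

1. *$\mathrm{LSE}(V,J)$ is NP-hard under polynomial-time Turing reductions.*
2. *Under ETH, no deterministic algorithm solves it in time $2^{o(\sqrt m)}(n+b)^{O(1)}$.*
3. *Unless P = NP, there is no scheme whose $k$-th iterate $u^k$ is computable to $m$ digits in time polynomial in $n,b,k,m$ and satisfies, for some polynomial $q$ and all instances,*
$$\|u^k-\hat u_\lambda\|_\infty\le2^{q(n)}\big(1-1/q(n)\big)^k.$$

The proof rests on four lemmas. The first one shows that, under a geometric condition, the most singular terms of (3) at $\lambda=-1/3$ cannot cancel.

**Lemma 1.** *Let $v\le5$ and let $K\le N$ be an integer. Assume that every packing has weight at most $K$, and that those of weight $K$ are dominating and all have the same number of dominoes. Then*
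$$G(\lambda)=Z(\lambda)\Big(\frac{1+3\lambda}{1+\lambda}\Big)^K\Big(\frac{1+4\lambda}{1+\lambda}\Big)^N$$
*is holomorphic and bounded by $C^n$ on $\{\operatorname{Re}\lambda>-7/20\}$. If no packing has weight $K$, then $G(-1/3)=0$. Otherwise $|G(-1/3)|\ge2^{-N}e^{-4n}$.*

*Proof.* No piece contains another, so the pieces of a tree $T$ form a packing $P$. In each term of (3), the factor $(1+3\lambda)^{-1}$ therefore has exponent at most $K$, while $(1+4\lambda)^{-1}$ has exponent at most $N$. All other factors satisfy $|1+\lambda p(S)|\ge1/15$ on the half-plane. Since $N\le6n$ and $Z(0)\le120^n$, the first assertion follows.

A term contributes to $\lim_{\lambda\to-1/3}(1+3\lambda)^KZ(\lambda)$ only if $P$ has weight $K$ and $k_S=v(S)$ for all $S\in P$. Consider such a term, with $a_{T,k}>0$. Its negative factors come from the interior singletons $\{x\}\in T$. If such an $x$ belonged to no piece of $P$, it would be separated from all of them, contradicting domination. So $x$ lies in a domino of $P$.

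Conversely, each domino $S\in P$ contains exactly one singleton $\{x\}$ of $T$. We have $k_{\{x\}}=0$, because $k_S+k_{\{x\}}\le v(S)$ in the expansion of (4). The sign of the term is thus $(-1)^{\#\text{dominoes}}$, which is the same for all contributing terms.

As $|1-p(S)/3|\le1$, the modulus of the limit is at least the sum of the contributing $a_{T,k}$. For one packing $P$ of weight $K$, this sum is
$$\sum_{T\supset P}\int_{\mathbb R_+^T}\prod_{S\in P}t_S^{v(S)}\prod_{x\notin\bigcup P}u(x)^{v(x)}\,e^{-|u|}\,dt.$$
Restrict to the images with values in $[3,4]$ on $\bigcup P$ and in $[1,2]$ elsewhere. They form a set of volume one, their trees contain $P$, and $t_S\ge1$ for $S\in P$. The sum is therefore at least $e^{-4n}$. The remaining factor in $G(-1/3)$ has modulus $(3/2)^K2^{-N}$. ∎

To obtain domination we use the classical tiling of $\mathbb Z^2$ by crosses. To each *site* $(i,j)\in\mathbb Z^2$ we attach the *center* $i(2,1)+j(-1,2)$. The centers are the pixels $(x_1,x_2)$ with $x_1\equiv2x_2\pmod5$. Every other pixel is a neighbor, or *arm*, of exactly one center.

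An arrow $\to,\uparrow,\leftarrow$ or $\downarrow$ at a site selects the center and its arm in that direction. Two selected pairs can be adjacent only if their centers are at $\ell^1$ distance at most 3, that is, if their sites are neighbors. Comparing the arms shows that they are adjacent exactly in the following *forbidden* cases:
$$\begin{aligned}&(\to,\leftarrow),\ (\to,\downarrow),\ (\uparrow,\leftarrow)&&\text{at sites }(i,j),(i+1,j),\\&(\uparrow,\downarrow),\ (\uparrow,\to),\ (\leftarrow,\downarrow)&&\text{at sites }(i,j),(i,j+1).\end{aligned}\tag{5}$$
We encode arrows by two bits $(\alpha,\beta)$:
$$\to\;=(1,0),\qquad\uparrow\;=(1,1),\qquad\leftarrow\;=(0,1),\qquad\downarrow\;=(0,0).$$
The first line of (5) forbids every decrease of $\alpha$ except $(\uparrow,\downarrow)$. The second forbids every decrease of $\beta$ except $(\leftarrow,\to)$.

A *puzzle* gives a list of allowed arrows to each site of a board $\{0,\dots,B\}^2$. A *solution* picks one arrow from each list, with no forbidden pair.

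**Lemma 2.** *From a 3-SAT formula with $M$ clauses, one can build in polynomial time a puzzle with $B=18M$ that has a solution if and only if the formula is satisfiable.*

*Proof.* Let *row $j$* consist of the sites $(\cdot,3j)$ and *column $i$* of the sites $(3i,\cdot)$. They meet at the *node* $[i,j]$, where we first allow all arrows. The other sites of rows get the list $\{\to,\leftarrow\}$, and those of columns get $\{\uparrow,\downarrow\}$. Along rows and columns, (5) then says exactly that $\alpha$ is nondecreasing on each row and $\beta$ is nondecreasing on each column.

The remaining sites form the *holes* $\{3i+1,3i+2\}\times\{3j+1,3j+2\}$, indexed by $(i,j)$. Each hole gets one of two patterns of lists, drawn with the second coordinate increasing upwards:
$$\text{neutral: }\begin{pmatrix}\downarrow&\leftarrow\\\to&\uparrow\end{pmatrix},\qquad\text{clause: }\begin{pmatrix}\leftarrow&\{\uparrow,\downarrow\}\\\leftarrow&\{\downarrow,\to,\uparrow\}\end{pmatrix}.$$
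By (5), a neutral hole creates no forbidden pair, whatever the surrounding rows and columns contain. A clause hole can be filled if and only if $\beta=0$ at the two sites on its left and
$$\alpha(3i+2,3j)=1\quad\text{or}\quad\beta(3i+3,3j+1)=1\quad\text{or}\quad\alpha(3i+2,3j+3)=0.\tag{6}$$
Indeed, the three cases correspond to $\downarrow$, $\to$ and $\uparrow$ at the lower right site. In the first two, $\downarrow$ can be put at the upper right site. In the third, $\uparrow$ is forced there.

For $r=0,\dots,M-1$, make $(4r+1,2r)$ a clause hole, and attach the three literals of clause $r$ to columns $4r$, $4r+2$ and $4r+3$. All other holes are neutral. Finally, remove from the lists:

- $\to$ at node $[4r+3,2r]$ and $\downarrow$ at node $[4r,2r+1]$, for each $r$;
- $\leftarrow$ at node $[i,2M+i]$, for $0\le i<4M$;
- $\uparrow$ at node $[i',2M+i]$, whenever columns $i<i'$ carry opposite literals.

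Given a solution, call a column *active* if $\beta=1$ where it meets row $2M$. By monotonicity and the first removal, the three cases of (6) make column $4r+3$, $4r+2$ or $4r$ active, respectively. If column $i$ is active, the second removal forces $\alpha=1$ on row $2M+i$ from column $i$ onwards. By the third, no later column with the opposite literal is active. The active literals are thus consistent and meet every clause.

Conversely, take a satisfying assignment. Let $\beta$ be constant on column $i$, with value $\beta_i=1$ if the column carries a true literal and $\beta_i=0$ otherwise. Let $\alpha$ be constant on each row, with value $\beta_{4r+3}$ on row $2r$, $1-\beta_{4r}$ on row $2r+1$, and $\beta_i$ on row $2M+i$. No removed arrow is used, and every clause hole can be filled. ∎

**Lemma 3.** *From a puzzle with $B\ge1$, one can build in polynomial time an image $v\le5$ with $n=O(B^2)$ pixels and an integer $K$ satisfying the assumptions of Lemma 1, such that a packing of weight $K$ exists if and only if the puzzle has a solution.*

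*Proof.* Let $\Omega=\{-X,\dots,X\}^2$ with $X=10B+3$. A center in $\Omega$ is a *side*, *rim* or *inner* center according as $\max(|x_1|,|x_2|)$ equals $X$, equals $X-1$, or is smaller. The centers of the board are inner.

We describe the right side of $\Omega$; the other sides follow by quarter turns, which preserve the set of centers. The rim centers there are the $(X-1,x_2)$ with $x_2\equiv1\pmod5$, so that $-X+4\le x_2\le X-2$. We give them the list $\{\uparrow\}$, which selects a domino. The pixels whose center lies beyond the right side are the $(X,x_2)$ with $x_2\equiv2\pmod5$. One of them is the corner $(X,-X)$. Each of the others is the right neighbor of the upper arm of a rim center, and we assign it to that center.

The *cell* of a center consists of the center, its arms in $\Omega$, and its assigned pixel if any. The cells partition $\Omega$ minus its corners.

Inner centers outside the board get the full list. Set $v=5$ on centers, $v=1$ on listed arms of inner centers, $v=2$ on listed arms of rim centers, and $v=0$ elsewhere. Distribute the weight of a packing by giving $v(x)+1/|S|$ to each pixel $x$ of a piece $S$. When a center is covered, its arms outside its piece are not. The total received by a cell is as follows.

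| Cell | Center in a listed domino, or a side singleton | Center in another domino | Center not covered |
|---|---|---|---|
| inner | $7$ | $6$ | $\le4\cdot\frac32=6$ |
| rim | $8$ | $\le6+1=7$ | $\le2+5=7$ |
| side | $6$ | impossible | $\le3$ |

For the entry 8, note that the assigned pixel is adjacent to the listed domino, hence not covered.

Let $K\le N$ be the sum of the first column over all cells. Every packing has weight at most $K$. Equality holds exactly when it consists of all side centers and one listed domino at each other center. Such a packing has a fixed number of dominoes. It is dominating, because the center of every interior pixel lies in $\Omega$. Its arrows solve the puzzle.

Conversely, extend a solution to the sites outside the board by
$$\alpha(i,j)=\begin{cases}\mathbb 1_{i>0}&\text{if }0\le j\le B,\\\mathbb 1_{i>3j}&\text{otherwise,}\end{cases}\qquad\beta(i,j)=\begin{cases}\mathbb 1_{j>0}&\text{if }0\le i\le B,\\\mathbb 1_{j>-3i}&\text{otherwise.}\end{cases}$$
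This creates no decrease of $\alpha$ in $i$ or of $\beta$ in $j$, hence no forbidden pair. At a rim center we have $\max(|i|,|j|)>3B$. Since $x_1-x_2=i-3j$ and $x_1+x_2=3i+j$, the formulas reduce there to $\alpha=\mathbb 1_{x_1>x_2}$ and $\beta=\mathbb 1_{x_1+x_2>0}$. This is the listed arrow on each of the four sides. The dominoes selected at inner and rim centers, together with the side centers, form a packing of weight $K$. ∎

The last lemma is a standard interpolation estimate.

**Lemma 4.** *Let $f$ be holomorphic with $|f|\le A$ on the unit disc. Let $w_0<\dots<w_k$ be points of $[0,\delta]$, $\delta<1$, at mutual distance at least $\gamma/k$. Let $Q$ be the polynomial of degree at most $k$ interpolating values that are within $\varepsilon$ of the $f(w_j)$. If $\theta=(|w|+\delta)/(1-\delta)<1$, then*
$$|f(w)-Q(w)|\le\frac{A\theta^{k+1}}{1-|w|}+\Big(\frac{2e}\gamma\Big)^k\varepsilon.$$

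*Proof.* With exact values the error is $\frac1{2\pi i}\oint\frac{f(z)}{z-w}\prod_j\frac{w-w_j}{z-w_j}\,dz$. Letting the contour tend to the unit circle gives the first term. The $j$-th Lagrange basis polynomial has modulus at most $(k/\gamma)^k/(j!(k-j)!)$ at $w$, and summing over $j$ gives the second. ∎

*Proof (of Theorem 1).* Given a formula with $M$ clauses, build $v$ and $K$ by Lemmas 2 and 3, so that $n=O(M^2)$. Fix a rational $\lambda_0$ in the interior of $J$. By (3), $c^n\le Z(\lambda_0)\le C^n$. By Lemma 1, the function $G/Z(\lambda_0)$ is bounded by $C^n$ on $\{\operatorname{Re}\lambda>-7/20\}$. At $-1/3$ it vanishes if the formula is unsatisfiable, and has modulus at least $c^n$ otherwise.

The map $w=(\lambda-\lambda_0)/(\lambda+\lambda_0+7/10)$ sends this half-plane onto the unit disc. Take $\lambda_j=\lambda_0+jh/k$ for $0\le j\le k$, where $h$ is a small fixed rational and $k$ is a large fixed multiple of $n$. By Lemma 4, the two cases can be distinguished from $O(n)$ digits of the numbers
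$$Z(\lambda_j)/Z(\lambda_0)=\exp\int_{\lambda_0}^{\lambda_j}Z'/Z.$$

It remains to compute these integrals. Let $\lambda\ge0$ and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le1/(16N)$. Replacing $\lambda$ with $\lambda+\zeta$ multiplies each term of (3) by a factor within $(1-\frac1{4N})^{-N}-1\le\frac13$ of 1. Hence $|Z(\lambda+\zeta)/Z(\lambda)-1|\le1/3$. So $Z'/Z$ is holomorphic and $O(N)$ on the disc of radius $1/(32N)$ around $\lambda$.

We may assume $h/k\le1/(160N)$. On each interval $[\lambda_j,\lambda_{j+1}]$, Lemma 4 then applies after rescaling, with $\delta=1/5$ and $\theta\le1/2$. Interpolating $Z'/Z$ at $O(n)$ equally spaced points, from values known to $O(n)$ digits, gives its integral to the required precision. These values are supplied by (2).

Satisfiability is thus decided in polynomial time with $O(n^2)$ calls to $\mathrm{LSE}(5,J)$, each with $m=O(M^2)$ and $b=O(\log n)$. This proves 1 and 2. A scheme as in 3 would reach precision $2^{-m}$ after $O(q(n)(q(n)+m))$ iterations, so 3 follows from 1. ∎

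## 3 Numerical computation of Poisson TV-LSE

We now show that Theorem 1 gives the right exponent.

**Theorem 2.** *For all integers $V,\Lambda\ge1$, a deterministic algorithm solves $\mathrm{LSE}(V,[0,\Lambda])$ with $2^{O(\sqrt m\log m)}b^{O(1)}$ bit operations per pixel. To compute $\hat u_\lambda(x)$, it reads only the counts within distance $O(m)$ of $x$. The constants depend only on $V$ and $\Lambda$.*

Following the interpolation method of Barvinok [14] and Patel and Regts [15], we continue $\hat u_\lambda(x)$ analytically from $\lambda=0$. This requires a domain of analyticity that does not shrink as $\Omega$ grows, and a fast computation of Taylor coefficients.

### 3.1 Uniform analyticity

**Proposition 2.** *There are $\delta,C>0$, depending only on $V$ and $\Lambda$, such that $Z(\lambda)\ne0$ and $\|\hat u_\lambda\|_\infty\le C$ for every rectangle $\Omega$, every $v\le V$, and every complex $\lambda$ within distance $\delta$ of $[0,\Lambda]$.*

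The passage from mixing to analyticity goes back to Dobrushin and Shlosman [16]. For discrete spins, Shao and Shi [17] derive zero-free regions from coupling bounds like Lemma 6 below, and the choice of a good radius by averaging is taken from [18]. The additional difficulties here are that intensities are unbounded and the energy is not strongly convex.

Let $L=8\Lambda$. Cut each side of $\Omega$ into intervals with lengths in $[L,2L)$, leaving it uncut if it is shorter than $L$. This divides $\Omega$ into *blocks*. A *region* is a union of blocks. Fix a real $\lambda\in[0,\Lambda]$. For a region $A$, $u\in\mathbb R_+^A$ and $\eta\in\mathbb R_+^{\Omega\setminus A}$, put
$$H_A^\eta(u)=\mathrm{TV}(u,\eta)-\mathrm{TV}(0,\eta).$$
Let $\pi_A^\eta\propto u^ve^{-|u|-\lambda H_A^\eta(u)}$ be the conditional law on $A$, let $\mathbb E^\eta$ be its expectation, and let $\rho_x$ be the continuous density of $u(x)$ under this law.

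**Lemma 5.** *Uniformly in $A$ and $\eta$, one has $\rho_x(s)\le Ce^{-s/4}$, and $\rho_x(0)\ge c$ if $v(x)=0$.*

*Proof.* Clearly $|H_A^\eta(u)|\le4|u|$. Consider a maximal horizontal segment of $A$, with values $u_1,\dots,u_l$. If it is a full line of $\Omega$, its horizontal edges contribute a nonnegative amount to $H_A^\eta$. Otherwise $l\ge L$, and the horizontal edges meeting it contribute at least
$$\sum_{i<l}|u_{i+1}-u_i|-u_1-u_l\ \ge\ -2\min_iu_i\ \ge\ -\frac2L\sum_iu_i.$$
Adding the vertical edges gives $\lambda H_A^\eta(u)\ge-|u|/2$. If $A$ is a single block, it has at most $4L^2$ pixels, so its density lies between $c\,u^ve^{-(1+4\Lambda)|u|}$ and $C\,u^ve^{-|u|/2}$. Both bounds follow in this case. In general, condition on the pixels outside the block of $x$ and average. ∎

Since $-|s-t|$ is supermodular, $\pi$ and its conditional laws are multivariate totally positive of order two. We use two standard consequences [19]. Nondecreasing functions are nonnegatively correlated (the FKG inequality), and conditional laws are stochastically nondecreasing in the conditioning values. Also, for $y\notin A$ and a function $F$ of $u$, differentiation under the integral gives
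$$\frac{\partial\,\mathbb E^\eta F}{\partial\eta(y)}=2\lambda\sum_{x\in A,\ x\sim y}\operatorname{cov}\big(F,\mathbb 1_{u(x)>\eta(y)}\big).\tag{7}$$

Set $\psi(s)=1-e^{-s/8}$. The next lemma extends to many pixels the translation argument used for one pixel in [5, Lemma 3].

**Lemma 6.** *There is a constant $C_0$ such that, if $\eta$ and $\eta'$ differ only at $y$, some coupling $(u,u')$ of $\pi_A^\eta$ and $\pi_A^{\eta'}$ satisfies*
$$\mathbb E\sum_{z\in A}|\psi(u'(z))-\psi(u(z))|\le C_0\,|\psi(\eta'(y))-\psi(\eta(y))|.$$

*Proof.* Let $g=g(u(x))$ be smooth, nondecreasing and bounded, with bounded derivative and $\mathbb E^\eta g=0$. Put $h_z(s)=\mathbb E^\eta[g\mid u(z)=s]$, a nondecreasing function. Integrate $\sum_{z\in A}\partial_{u(z)}(g\,\pi_A^\eta)$ over $\mathbb R_+^A$. The edges inside $A$ cancel, and boundary terms appear only where $v(z)=0$. We obtain
$$\begin{aligned}\mathbb E^\eta g'={}&\sum_{v(z)\ge1}v(z)\operatorname{cov}\Big(g,-\frac1{u(z)}\Big)+\sum_{v(z)=0}\rho_z(0)\big(-h_z(0)\big)\\&+\lambda\sum_{z\in A,\ z'\notin A,\ z\sim z'}\operatorname{cov}\big(g,\operatorname{sign}(u(z)-\eta(z'))\big).\end{aligned}$$
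The last sum is nonnegative by FKG. As $s\mapsto-1/s-\psi(s)/5$ is nondecreasing, FKG also bounds each term of the first sum from below by $\frac15\operatorname{cov}(g,\psi(u(z)))$. For the second sum, $0\le\psi\le1$ gives
$$-h_z(0)=\mathbb E^\eta[h_z(u(z))-h_z(0)]\ge\operatorname{cov}\big(h_z(u(z))-h_z(0),\psi(u(z))\big)=\operatorname{cov}\big(g,\psi(u(z))\big).$$
With $\Psi=\sum_z\psi(u(z))$, Lemma 5 now yields $\operatorname{cov}(g,\Psi)\le C\,\mathbb E^\eta g'$. Letting $g$ tend to a centered unit step at $t>0$, we get
$$\operatorname{cov}(\mathbb 1_{u(x)>t},\Psi)\le C\rho_x(t)\le C\psi'(t).$$
Assume $\eta\le\eta'$. Integrating (7) gives $\mathbb E^{\eta'}\Psi-\mathbb E^\eta\Psi\le C_0(\psi(\eta'(y))-\psi(\eta(y)))$. The two laws are stochastically ordered, so they have a coupling with $u\le u'$, and this coupling has the required property. ∎

*Proof (of Proposition 2).* Let $r_0=\lceil10C_0\rceil$ and $n_0=4L^2(2r_0+1)^2$, and define $\varepsilon$ by $(1+\varepsilon)^{n_0}=5/4$. Let $|\zeta|\le\delta$, where $\delta\le1/(100n_0)$ is chosen below, and put $R_A(\eta)=\mathbb E^\eta e^{-\zeta H_A^\eta}$. We show by induction on the number of blocks of $A$ that $R_A$ never vanishes, and that
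$$\Big|\frac{R_A(\eta')}{R_A(\eta)}-1\Big|\le\varepsilon\Delta,\qquad\Delta=|\psi(\eta'(y))-\psi(\eta(y))|,\tag{8}$$
whenever $\eta$ and $\eta'$ differ only at $y$. For $A=\emptyset$ we have $R_A=1$.

1) *Nonvanishing.* Let $D\subset A$ be a nonempty region with at most $n_0$ pixels, and let $A'=A\setminus D$. Then $H_A^\eta=H_{A'}^{(u_D,\eta)}+\tilde H$, where
$$\tilde H=\mathrm{TV}(0,u_D,\eta)-\mathrm{TV}(0,0,\eta),\qquad|\tilde H|\le4|u_D|.$$
Conditioning on $u_D$ gives $R_A(\eta)=R_{A'}(0,\eta)\,Q(\eta)$, with
$$Q(\eta)=\mathbb E^\eta[\Phi+F],\qquad\Phi=\frac{R_{A'}(u_D,\eta)}{R_{A'}(0,\eta)},\qquad F=(e^{-\zeta\tilde H}-1)\Phi.$$
The function $\Phi$ depends on $u_D$ only through the set $\partial D$ of pixels of $D$ adjacent to $A'$. Changing these one at a time and using (8) for $A'$, we find
$$|\Phi-1|\le\tfrac14,\qquad|\Phi(u')-\Phi(u)|\le\tfrac54\varepsilon\sum_{z\in\partial D}|\psi(u'(z))-\psi(u(z))|.\tag{9}$$
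Moreover $|F|\le5\delta|u_D|e^{4\delta|u_D|}$, so Lemma 5 and Jensen's inequality give $(\mathbb E^\eta|F|^2)^{1/2}\le C\delta$. For small $\delta$ we conclude that $|Q-1|\le1/2$, and hence $R_A\ne0$.

2) *Proof of (8).* We may assume that $y$ is adjacent to $A$, since otherwise $R_A$ does not depend on $\eta(y)$. For $1\le r\le r_0$, let $D_r$ be the union of the blocks of $A$ within $\ell^\infty$ distance $r$ of the block of $y$, distances being counted in blocks. The sets $\partial D_r$ are disjoint. One of them therefore contributes at most $\Delta/10$ to the expectation in Lemma 6, and we take $D=D_r$ for this $r$.

As $y$ has no neighbor in $A'$, neither $R_{A'}(0,\eta)$ nor the function $\Phi$ depends on $\eta(y)$. By (9), $|\mathbb E^{\eta'}\Phi-\mathbb E^\eta\Phi|\le\varepsilon\Delta/8$. Using (7) and differentiating $\tilde H$, we also have
$$\frac{\partial\,\mathbb E^\eta F}{\partial\eta(y)}=\sum_{x\in A,\ x\sim y}\Big(2\zeta\,\mathbb E^\eta\big[(\Phi+F)\mathbb 1_{u(x)>\eta(y)}\big]+2\lambda\operatorname{cov}\big(F,\mathbb 1_{u(x)>\eta(y)}\big)\Big).$$
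By the Cauchy–Schwarz inequality and Lemma 5, this has modulus at most $C\delta\,\psi'(\eta(y))$. The constant depends only on $V$ and $\Lambda$, so we can require $C\delta\le\varepsilon/4$ once and for all. Then $|Q(\eta')-Q(\eta)|\le\varepsilon\Delta/2$, and dividing by $|Q(\eta)|\ge1/2$ gives (8).

3) *Conclusion.* We have $Z(\lambda+\zeta)=Z(\lambda)R_\Omega\ne0$. Taking $A=\Omega$ and for $D$ the block of $x$, we get $\hat u_{\lambda+\zeta}(x)=\mathbb E_\pi[u(x)(\Phi+F)]/Q$. This is bounded by step 1 and Lemma 5. ∎

### 3.2 Taylor coefficients

The third step below uses sparse periodic cuts, a device found in [20, 21, 11].

**Proposition 3.** *For $v\le V$ and $k\ge2$, the Taylor coefficients of $\lambda\mapsto\hat u_\lambda(x)$ at $0$, up to order $k$, can be computed exactly in time $k^{O(\sqrt k)}$.*

*Proof.* 1) *Localization.* At $\lambda=0$ the pixels are independent. The coefficient of $\lambda^j$ is $(-1)^j/j!$ times the sum, over all sequences of $j$ edges, of the joint cumulant of $u(x)$ and the absolute differences along these edges. This cumulant vanishes unless the edges form a connected graph containing $x$. We may thus replace $\Omega$ with $\Omega\cap(x+[-k,k]^2)$, so that $n=O(k^2)$. By division of power series, it suffices to compute
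$$I=\int_{\mathbb R_+^\Omega}f(u)e^{-|u|}du,\qquad f(u)=u^{v'}\mathrm{TV}(u)^j,$$
for $j\le k$ and $v'\in\{v,v+\mathbb 1_{\{x\}}\}$.

2) *Exact discretization.* The function $f$ is homogeneous of degree $d=|v'|+j$. Let
$$a_q=\sum_{u\in\mathbb N^\Omega,\ |u|=q}f(u),\qquad\mathcal A(z)=\sum_qa_qz^q.$$
Riemann sums show that $I=\lim_{z\uparrow1}(1-z)^{d+n}\mathcal A(z)$. Each $u\in\mathbb N^\Omega$ is uniquely of the form $\sum_it_i\mathbb 1_{S_i}$, with a strictly decreasing chain of nonempty sets and integers $t_i\ge1$. For a given chain, $f$ is a polynomial of degree at most $d$ in $t$. Summing over $t$ and over chains shows that $\mathcal A(z)\prod_{i=1}^n(1-z^i)^{d+1}$ is a polynomial of degree at most $q_0=(d+1)n(n+1)/2=k^{O(1)}$. Hence $I$ is obtained in polynomial time from $a_0,\dots,a_{q_0}$.

3) *Summation.* Let $l=\lceil\sqrt k\rceil$, and write $\mathrm{TV}=\tau_*+\tau_0+\dots+\tau_{l-1}$. Here $\tau_*$ collects the horizontal edges, and $\tau_r$ the vertical edges whose lower ordinate is $r$ modulo $l$. Expand $\mathrm{TV}^j$ into $k^{O(l)}$ monomials in these sums.

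In each monomial, some $\tau_r$ has exponent at most $k/l\le l$. Expand that power into products of edge differences, and enumerate the values at the at most $2l$ endpoints. This gives $k^{O(l)}$ cases.

In each case, the remaining factors involve only edges lying inside horizontal strips of height at most $l$. We sum over the other pixels by dynamic programming, scanning the strips one after another and each strip column by column, and accumulating the weights $u^{v'}$. A state records the last $l$ pixel values and the partial sums of $|u|$ and of the remaining $\tau$'s. It consists of $O(l)$ integers bounded by $k^{O(1)}$, so there are $k^{O(l)}$ states. All weights have polynomial bit length. ∎

*Proof (of Theorem 2).* Fix a rational $0<a\le\delta/2$, and let $\varphi(z)=-a\log(1-z)$. On the disc $|z|<\rho=1-e^{-1-\Lambda/a}$ we have $-a<\operatorname{Re}\varphi<\Lambda+a$ and $|\operatorname{Im}\varphi|<a\pi/2$. By Proposition 2, $z\mapsto\hat u_{\varphi(z)}(x)$ is holomorphic and bounded by $C$ there.

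We need its value at $z=1-e^{-\lambda/a}\le1-e^{-\Lambda/a}<\rho$. By Cauchy's estimates, its Taylor polynomial of some order $k=O(m)$ gives this value within $2^{-m-1}$. The polynomial is obtained from Proposition 3 by composition of series, and is evaluated within $2^{-m-1}$ in time polynomial in $m$ and $b$. ∎

## 4 The case of Gaussian noise

We now take the posterior density proportional to $e^{-\|u-v\|_2^2/2-\lambda\mathrm{TV}(u)}$ on $\mathbb R^\Omega$. Its partition function has no poles, and we use a complex zero instead.

**Theorem 3.** *Fix any rational $\lambda>0$. Given a rectangle $\Omega$, a rational image $v\in[-1,1]^\Omega$ and $m$ in unary, computing the Gaussian TV-LSE image within $2^{-m}$ is #P-hard under polynomial-time Turing reductions.*

For $h\in\mathbb C^\Omega$, let $Y(h)=\int_{\mathbb R^\Omega}e^{-\|u\|_2^2/2+\sum_xh(x)u(x)-\lambda\mathrm{TV}(u)}du$. The posterior mean for the data $v$ is $\nabla\log Y(v)$.

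**Lemma 7.** *With an oracle for the problem of Theorem 3, $Y(h)/Y(0)$ can be computed within $2^{-m}$, for $h\in(\mathbb Q+i\mathbb Q)^\Omega$, in time polynomial in $m$, $\|h\|_\infty$ and the bit length of $h$.*

*Proof.* Write $h=h_1+ih_2$ and $y(a,a')=Y(ah_1+a'h_2)/Y(0)$. Since $Y(0)\ge e^{-Cn}$ and $\mathrm{TV}\ge0$, this entire function is bounded by $e^{Cn(1+\|h\|_\infty^2)}$ for $|a|,|a'|\le2$. So $y(1,i)$ is given to the required precision by a Taylor polynomial at $0$ of polynomial degree.

By Cauchy's estimates, $|y-1|\le1/2$ on a polydisc of radius $2^{-\mathrm{poly}}$. There $\log y$ is holomorphic and bounded, and the oracle gives its first derivatives at real points. Finite differences with a sufficiently small step $2^{-\mathrm{poly}}$ yield the required Taylor coefficients of $\log y$ to any polynomial number of digits. Exponentiating the series gives those of $y$. All coefficients involved are bounded by $2^{\mathrm{poly}}$, so polynomial precision suffices throughout. ∎

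Let $X,X'$ be independent standard normal variables. For $\theta\in\mathbb C$, put
$$W_\theta(s)=\mathbb E\,e^{\theta X'-\lambda|s-X'|},\qquad\mu(\theta)=\mathbb E\,W_\theta(X)=e^{\theta^2/4}\,\mathbb E\,e^{\theta X/\sqrt2-\sqrt2\lambda|X|}.$$
The function $\mu$ is entire of order at most two. If it had no zero, it would be the exponential of a quadratic by Hadamard's theorem. The density proportional to $e^{-s^2/2-\sqrt2\lambda|s|}$ would then be Gaussian, which it is not.

We fix a zero $\theta_0$, of multiplicity $d$. Near $\theta_0$ we have $\mu=\nu^d$ with $\nu$ conformal. For small $s\ge0$, the point $\theta(s)=\nu^{-1}(s^{1/d})$ satisfies
$$\mu(\theta(s))=s,\qquad|\theta(s)-\theta_0|\le Cs^{1/d}.\tag{10}$$
It is computable in polynomial time by Newton's method, applied to $\mu^{(d-1)}$ and then to $\nu-s^{1/d}$, from a fixed approximation of $\theta_0$.

Set $f(s,s')=e^{-2\lambda(s'-s)_+}-1$. Then $-\mathbb 1_{s<s'}\le f\le0$ and
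$$e^{-\lambda|s-s'|}=e^{-\lambda(s-s')}\big(1+f(s,s')\big).\tag{11}$$
Let $U$ be normal with mean $t>0$ and variance 1, independent of $X,X'$. Gaussian tail bounds for $U-X$ and $2U-X-X'$ give
$$\mathbb P(U<X)\le e^{-t^2/4},\qquad\mathbb P(U<X,\ U<X')\le e^{-t^2/3}.\tag{12}$$

**Lemma 8.** *Let $\omega(\theta,\theta')=e^{t^2/3}\,\mathbb E[f(U,X)f(U,X')W_\theta(X)W_{\theta'}(X')]$ and $\omega_0=\omega(\theta_0,\theta_0)$. For large $t$, one has $e^{-Ct}\le|\omega_0|\le C$, and $\omega$ is $C$-Lipschitz on a fixed neighborhood of $(\theta_0,\theta_0)$.*

*Proof.* Near $\theta_0$, both $W_\theta$ and $\partial_\theta W_\theta$ are bounded uniformly in $s$. So (12) gives the upper bound and the Lipschitz bound.

For the lower bound, dominated convergence gives $e^{\lambda s}W_{\theta_0}(s)\to\kappa=e^{(\theta_0+\lambda)^2/2}\ne0$ as $s\to+\infty$. On the event $U\ge t/6$, the integrand vanishes unless $X,X'>t/6$. On this event it therefore equals $\kappa^2(1+o(1))$, uniformly as $t\to\infty$, times the nonnegative quantity $f(U,X)f(U,X')e^{-\lambda(X+X')}$. Restricting to $U\in[t/3-1,t/3]$ and $X,X'\in[t/3+1,t/3+2]$ shows that this event contributes at least $e^{-t^2/3-Ct}$ in modulus. The event $U<t/6$ contributes at most $Ce^{-25t^2/72}$, which is negligible since $25/72>1/3$. ∎

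*Proof (of Theorem 3).* Counting all matchings of a planar graph of maximum degree three is #P-hard [22]. Let $\mathcal G$ be such a graph, with $g$ vertices and at least one edge, and let $M_k$ be its number of matchings with $k$ edges. We proceed in four steps.

1) *Layout.* Draw $\mathcal G$ on a grid of polynomial size, with internally disjoint grid paths as edges [23], and magnify the drawing by 20. In the middle of one magnified unit segment of each path, insert a rectangular detour of width 6 and depth 3. Every path now has length $2$ modulo 4.

Call a pixel of the drawing a *vertex* if its coordinate sum is even, and a *link* otherwise. With links as edges, the vertices form a graph $\mathcal G'$, obtained from $\mathcal G$ by inserting an even number of vertices in each edge. Let $2r$ be the total number inserted. The matchings of $\mathcal G$ with $k$ edges correspond bijectively to the matchings of $\mathcal G'$ with $r+k$ edges that cover all inserted vertices.

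Each vertex has a neighbor outside the drawing that is adjacent to no other vertex (next to a bend, take the outer side). Choose one and call it the *pendant* of the vertex. By parity, pendants are adjacent neither to each other nor to links. Let $\Omega$ be a rectangle containing all these pixels, and call its other pixels the *background*. We may assume that $n=|\Omega|$ is large, and we set $t=n^2$.

2) *Fields.* Apply (11) to each link–vertex edge, with $s$ at the link, and to each edge with exactly one end in the background, with $s'$ at that end. For $j=0,\dots,g$, choose $h_j$ so that, after absorbing the linear terms of (11), the coefficient of $u(x)$ in the exponent is:

- $t$ on links, $0$ on vertices, and $-nt$ on the background;
- $\theta_0$ on pendants of inserted vertices;
- $\theta(je^{-t^2/6})$ on pendants of original vertices.

Writing $z'$ for the pendant of $z$ and $\theta_z$ for its coefficient, we get
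$$Y(h_j)=\Gamma\sum_{\mathcal F}\mathbb E\Big[\prod_{\text{vertices }z}e^{\theta_zu(z')-\lambda|u(z)-u(z')|}\prod_{e\in\mathcal F}f_e\Big].\tag{13}$$
Here $\mathcal F$ ranges over the at most $4^n$ subsets of the edges to which (11) was applied, and $\Gamma\ge e^{-Cn}$ does not depend on $j$. Under $\mathbb E$, links are $\mathcal N(t,1)$, vertices and pendants are $\mathcal N(0,1)$, and all of these are independent. The background is independent of them, and its law has density at most $e^{Cn}$ with respect to independent $\mathcal N(-nt,1)$ variables.

3) *Dominant terms.* Let $\sigma=e^{-(g+2r)t^2/6}$. If $\mathcal F$ contains an edge meeting the background, its term is at most $e^{Cn-(nt-C)^2/4}\le\sigma e^{-t^2/12}$ in modulus. Assume from now on that it does not. A vertex untouched by $\mathcal F$ then contributes the factor $\mu(\theta_z)$, which is $0$ for an inserted vertex and $je^{-t^2/6}$ for an original one.

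Call $\mathcal F$ *regular* if it consists of both edges of each link in a matching of $\mathcal G'$. If $\mathcal F$ is not regular, we can select one edge of $\mathcal F$ at each touched vertex so that some link is used exactly once. Indeed, start from any selection. If it uses every link zero or two times, then $\mathcal F$ has a further edge, necessarily at an unused link, and we switch the vertex of that edge to it.

Apply (12) to the selected edges, using independence between different links. A link used twice costs $e^{-t^2/6}$ per vertex, and a link used once costs $e^{-t^2/6}e^{-t^2/12}$. Each irregular term is thus at most $(Cn)^n\sigma e^{-t^2/12}$ in modulus.

A regular term factorizes, each matched link giving $e^{-t^2/3}\omega(\theta_{z_1},\theta_{z_2})$, where $z_1,z_2$ are its two vertices. By (10) and Lemma 8, (13) becomes
$$\frac{Y(h_j)}{\Gamma\sigma}=\sum_kM_k\,\omega_0^{\,r+k}\,j^{\,g-2k}+O\big((Cn)^{Cn}e^{-ct^2}\big).\tag{14}$$

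4) *Recovery.* We have $\|h_j\|_\infty=O(n^3)$. After rounding $h_j$ to polynomially many digits, Lemma 7 gives $Y(h_j)/Y(0)$ with an error that is negligible in (14). Interpolate these values at $j=0,\dots,g$, and let $c_k$ be the coefficient of $j^{g-2k}$. Since $|\omega_0|\ge e^{-Ct}$ and $t=n^2$,
$$c_k=\frac{\Gamma\sigma}{Y(0)}\,\omega_0^{\,r+k}\big(M_k+O(e^{-cn^4})\big).$$
Now $M_0=1$, $M_1$ is the number of edges of $\mathcal G$, and $M_k\le2^n$. Hence $M_k$ is the integer nearest to $(c_k/c_0)(M_1c_0/c_1)^k$. Summing over $k$ counts the matchings of $\mathcal G$. ∎

## 5 Conclusion

For anisotropic TV on a rectangle, the posterior mode can be computed to high precision in polynomial time, but the posterior mean cannot unless P = NP, for either noise model. Under that assumption, a method with polynomial cost and a uniform linear rate must change the estimate, as TV-ICE does. For Poisson noise with bounded counts and a bounded parameter, Theorems 1 and 2 determine the cost of $m$ digits under ETH, up to a logarithm in the exponent.

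These are worst-case results about high precision. The hard Poisson instances ask for a number of digits proportional to the number of pixels, and they do not rule out fast approximations of good visual quality. The constants in Theorem 2 are very large, and we do not propose it as a practical method.

Several questions remain open: hardness for Poisson noise at a single fixed $\lambda$, the exact exponent for Gaussian noise, and the case of isotropic TV.
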